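# A Short Proof of the Sample Size Bound for Active Hypothesis Testing under Limited Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit active sequential hypothesis testing with noisy binary actions whose accuracies are known only through lower bounds. The main theorem of Cecchi and Hegde states that their IBAG policy reaches confidence $1-\delta$ after $O(\log(1/\delta))$ samples in expectation. We prove this theorem from scratch with one potential function and Jensen's inequality. The proof needs no coupling, no concentration inequality and no division into phases. Its constants are explicit, and the coefficient of $\log(1/\delta)$ is the best possible in the worst case.

## 1 Introduction

We study a decision maker who must identify one of $J$ hypotheses by asking noisy yes-or-no questions. Each question, or action, tests whether the true hypothesis lies in a given set. Only a lower bound on the probability of a correct answer is known. An example is a crowdsourcing platform that has conservative estimates of its workers' skills.

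For this problem Cecchi and Hegde [1] introduced the Incomplete-Bayesian Adaptive Gradient (IBAG) policy. It updates a belief vector as if the lower bounds were exact, selects actions greedily, and stops when one belief exceeds $1-\delta$. Their main result [1, Theorem 2] bounds the expected sample size by $K_1^u\log(1/\delta)+K_0^u$, with constants independent of $\delta$.

Our argument is as follows. Until the policy stops, each action it selects separates the truth from some wrong hypothesis whose belief is at least a constant times $\delta$. The log-odds of that hypothesis against the truth then fall by a constant on average. Each wrong hypothesis can absorb only $O(\log(1/\delta))$ such steps in expectation, and there are $J-1$ wrong hypotheses.

### 1.1 Related work

The only earlier proof of the theorem that we know of is in the supplement of [1]. It follows the log-odds of the truth against all alternatives together. It bounds their mean increment through Kullback–Leibler divergences in three regimes: no clear leader, a correct leader and a wrong leader. The last regime is controlled by a coupling with an exactly Bayesian process and a change of measure. Azuma's inequality and a tail sum finish the argument. We return to it in Section 5.3.

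Other analyses in the line begun by Chernoff [2] concern different policies or need further assumptions. Naghshvar, Javidi and Chaudhuri [3] assume known noise distributions. Nowak [4] needs only a bound on the noise, but his convergence rate for soft-decision generalized binary search (GBS) uses a modified selection rule and a geometric condition on the queries. Mukherjee, Tripathy and Nowak [5] either assume a positive information rate against every alternative or add forced exploration. Lin, Nguyen, Xu and Ruchkin [6] also rely on forced exploration.

Our tools are classical. The odds against the true hypothesis were used by Burnashev and Zigangirov [7], and their supermartingale property under a conservative update is [4, Lemma 2]. Transforming a log-likelihood by a function that is partly linear and partly exponential is a device from first-passage estimates in feedback coding [8]. Gan, Jia and Li [9] sum truncated pairwise divergences over the alternatives in order to design a partially adaptive policy. Our final summation is the usual additive drift argument; see [10].

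**Our contribution.** We observe that the progress of IBAG can be charged to one alternative at a time, whichever hypothesis is leading. This reduces the theorem of [1], under its original assumptions, to two elementary lemmas and one drift inequality. The whole proof is in Sections A.1 and B, and it uses no result of [1]. Separately, we recover the lower bound of [1] and show that our leading constant is attained.

## 2 Model

We use the model of [1]. There is a set $\mathcal J$ of $J\ge2$ hypotheses, among which $j^*$ is true, and a finite set $\mathcal W$ of actions. Action $w$ has a *principal set* $\mathcal J_w\subseteq\mathcal J$. Put $g_{w,j}=1$ if $j\in\mathcal J_w$ and $g_{w,j}=-1$ otherwise. We say that $w$ *separates* $i$ and $j$ if $g_{w,i}\ne g_{w,j}$.

At step $t=0,1,\dots$ the decision maker selects an action $w(t)$ and observes $y(t)\in\{-1,1\}$. Given the past and $w(t)=w$, the response equals $g_{w,j^*}$ with an unknown probability $q_{w,j^*}$.

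**Assumption 1.** *Each action has a known quality $\alpha_w$ with $q_{w,j^*}\ge\alpha_w$. The numbers $\Delta_w=2\alpha_w-1$ satisfy $0<\Delta^m\le\Delta_w\le\Delta^M<1$.*

**Assumption 2.** *Any two distinct hypotheses are separated by some action.*

The belief vector $\boldsymbol\nu(t)$ is a probability vector on $\mathcal J$, with $\nu_j(0)=1/J$. For $\delta\in(0,1)$, sampling stops at

$$T^*=\inf\{t\ge0:\ \max_j\nu_j(t)>1-\delta\},$$

and a hypothesis $\hat j$ of largest belief is returned. Thus $T^*$ is the number of samples. In [1] time starts at $1$, which only adds $1$ to $T^*$.

For the analysis we let the process continue after $T^*$. We write $\mathbb E_t$ for the expectation conditional on all earlier actions and responses and on $w(t)$.

## 3 The Incomplete-Bayesian update rule

The Incomplete-Bayesian (IB) rule is

$$\nu_j(t+1)\ \propto\ \nu_j(t)\times\begin{cases}\alpha_{w(t)},&y(t)=g_{w(t),j},\\ 1-\alpha_{w(t)},&y(t)\ne g_{w(t),j}.\end{cases}\tag{1}$$

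The normalization cancels in ratios, so we work with

$$R_j(t)=\frac{\nu_j(t)}{\nu_{j^*}(t)},\qquad Z_j(t)=\frac{R_j(t+1)}{R_j(t)}.$$

Their evolution is controlled by two constants,

$$I=\Delta^m\log\frac{1+\Delta^m}{1-\Delta^m},\qquad \Lambda=\frac{1+\Delta^M}{1-\Delta^M}.$$

**Lemma 1.** *Under any selection rule, $Z_j(t)\ge1/\Lambda$ and $\mathbb E_t[Z_j(t)]\le1$ for all $j$ and $t$. If $w(t)$ separates $j$ and $j^*$, then $\mathbb E_t[\log Z_j(t)]\le-I$.*

The proof is a direct computation, given in Section B.

### 3.1 A lower bound on the sample size

One update changes a ratio of beliefs by a factor of at most $\Lambda$. This already gives a lower bound, proved in Section A.2.

**Theorem 1.** *Under the IB update and any selection rule, on every sample path,*

$$T^*\ge L(\delta):=\frac1{\log\Lambda}\log\frac{(J-1)(1-\delta)}{\delta}.$$

This implies [1, Theorem 1]. Indeed, $L(\delta)=K_1^l(\delta)\log(1/\delta)+K_0^l$ with $K_0^l=1$ and $K_1^l(\delta)\to1/\log\Lambda$ as $\delta\to0$.

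## 4 Adaptive Gradient: the action selection policy

### 4.1 What the selection policy guarantees

Each action splits $\mathcal J$ into two sides. The belief of the lighter side is

$$\nu_{-w}(t)=\min\Big\{\sum_{j\in\mathcal J_w}\nu_j(t),\ \sum_{j\notin\mathcal J_w}\nu_j(t)\Big\}.$$

IBAG combines the update (1) with the Adaptive Gradient rule

$$w(t)\in\arg\max_{w\in\mathcal W}G(\nu_{-w}(t),\Delta_w),\qquad G(v,d)=\frac{d^2v^2}{1-d^2(1-2v)^2}.\tag{2}$$

Ties may be broken in any way. We need only one property of this rule.

**Lemma 2.** *Let $c=\Delta^m\sqrt{1-(\Delta^M)^2}\,/J^2$. Under IBAG, at every step $t<T^*$, the action $w(t)$ separates $j^*$ from some $j$ with $\nu_j(t)\ge c\delta$.*

The proof, in Section B, compares $w(t)$ with an action that separates the two leading hypotheses.

### 4.2 An upper bound

We can now state the main theorem of [1] with explicit constants.

**Theorem 2.** *Under IBAG, for every true hypothesis and every $\delta\in(0,1)$,*

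$$\mathbb E[T^*]\le K_1^u\log\frac1\delta+K_0^u,\qquad K_1^u=\frac{J-1}{I},\qquad K_0^u=\frac{J-1}{I}\Big(1+\log\frac\Lambda c\Big).$$

The proof is in Section A.1. Lemmas 1 and 2 suggest the potential $\sum_{j\ne j^*}\log R_j(t)$, which falls on average by at least $I$ per step but is not bounded below. We therefore replace the logarithm by its tangent line below the level $c\delta/\Lambda$. Concavity is preserved, and the hypothesis supplied by Lemma 2 stays on the logarithmic part during the step.

## 5 Tightness and comparisons

### 5.1 The effect of the number of hypotheses

For fixed $\Delta^m$ and $\Delta^M$, Theorem 2 gives $\mathbb E[T^*]=O(J\log(J/\delta))$. The next two results, proved in Section A.3, show that errors are rare and that $K_1^u$ cannot be lowered as a function of $J$ and $\Delta^m$.

**Proposition 1.** *Under IBAG, $\mathbb P\{\hat j\ne j^*\}\le(J-1)\delta/(1-\delta)$.*

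**Proposition 2.** *Suppose that the principal sets are the $J-1$ singletons $\{j\}$ with $j\ne j^*$, that $\Delta^m=\Delta^M$, and that $q_{w,j^*}=\alpha_w$ for all $w$. Then, under IBAG,*

$$\lim_{\delta\to0}\frac{\mathbb E[T^*]}{\log(1/\delta)}=\frac{J-1}{I}.$$

### 5.2 Other selection rules

The selection rule enters Theorem 2 only through Lemma 2. The proof of that lemma also covers the two competitors considered in [1], when they are run with the update (1). Soft-decision GBS maximizes $\nu_{-w}(t)$, and it satisfies the lemma with $c=1/J^2$. The version of Chernoff's algorithm in [1] separates the two leading hypotheses, and it satisfies the lemma with $c=1/J$. Theorem 2 therefore holds for both, with these values of $c$.

### 5.3 Comparison to the original proof

The proof in [1] tracks $U_t=\log\big(\nu_{j^*}(t)/(1-\nu_{j^*}(t))\big)$, whose conditional drift can be arbitrarily small. Take $J=3$, $j^*=1$, two actions of equal quality with principal sets $\{1\}$ and $\{2\}$, and beliefs $(\eta^2,\eta,1-\eta-\eta^2)$ with $\eta\ge\delta$ small. IBAG selects $\{2\}$, and $U_t$ moves by only $O(\eta)$. This is why a wrong leader needs separate treatment in [1]. In the same state $\log R_2$ falls on average by at least $I$, so our potential needs no special case.

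Our argument also avoids two steps of [1] that need repair.

- Azuma's inequality is applied there to $U_t-\mathbb E[U_t]$. This is not a martingale in general, because the conditional drift depends on the state.
- The inequality $\nu_{-w(t)}\ge(\Delta^m/\Delta^M)\nu_{-w}$ of [1, Lemma 4] needs a smaller constant. Take $J=100$, uniform beliefs, all singletons with $\Delta_w=0.9$, and one three-element set with $\Delta_w=0.45$. Since $G(0.01,0.9)>3\cdot10^{-4}>G(0.03,0.45)$, a singleton is selected, yet $0.01<\frac12\cdot0.03$.

## 6 Discussion and conclusion

The logarithmic sample size of IBAG follows from two facts. A conservative update never raises the odds of a wrong hypothesis in expectation, and the selected action always tests a wrong hypothesis that is still plausible. The proof of Theorem 2 uses only that each response is correct with conditional probability at least $\alpha_{w(t)}$. It therefore remains valid when the accuracies vary with time or depend on the history.

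Our leading constant is sharp in the worst case, but it ignores that one action may test many alternatives at once. We do not determine the exact constant of IBAG for a general family of principal sets.

## References

[1] F. Cecchi and N. Hegde. Adaptive active hypothesis testing under limited information. *Advances in Neural Information Processing Systems 30*, 2017, with supplementary material.

[2] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics* 30, 1959.

[3] M. Naghshvar, T. Javidi and K. Chaudhuri. Noisy Bayesian active learning. arXiv:1312.2315.

[4] R. D. Nowak. The geometry of generalized binary search. arXiv:0910.4397.

[5] S. Mukherjee, A. Tripathy and R. Nowak. Chernoff sampling for active testing and extension to active regression. *AISTATS*, 2022. arXiv:2012.08073.

[6] Z. Lin, H. N. Nguyen, J. Xu and I. Ruchkin. Finite-sample analysis of elimination in active hypothesis testing. arXiv:2605.01039.

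[7] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission* 10, 1974.

[8] M. V. Burnashev and K. Sh. Zigangirov. On one problem of observation control. *Problems of Information Transmission* 11, 1975.

[9] K. Gan, S. Jia and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021. arXiv:2103.04250.

[10] J. Lengler. Drift analysis. arXiv:1712.00964.

# Supplementary material

## A Proofs of the main results

### A.1 Proof of Theorem 2

Let

$$\varphi(x)=\begin{cases}x,&0\le x\le1,\\ 1+\log x,&x\ge1,\end{cases}\qquad X_j(t)=\frac{\Lambda}{c\delta}R_j(t),\qquad \Phi(t)=\sum_{j\ne j^*}\varphi(X_j(t)).$$

The function $\varphi$ is nonnegative, increasing and concave. Each $\Phi(t)$ takes finitely many values, so it is integrable. By Jensen's inequality and Lemma 1, no term of $\Phi$ increases on average:

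$$\mathbb E_t[\varphi(X_j(t+1))]\le\varphi\big(X_j(t)\,\mathbb E_t[Z_j(t)]\big)\le\varphi(X_j(t)).$$

If $t<T^*$, take the hypothesis $j$ given by Lemma 2, which is determined before $y(t)$ is observed. Since $R_j(t)\ge\nu_j(t)\ge c\delta$, we have $X_j(t)\ge\Lambda$, and then $X_j(t+1)\ge1$ by Lemma 1. This term of $\Phi$ therefore changes by exactly $\log Z_j(t)$, whose conditional mean is at most $-I$. Hence, for every $t$,

$$\mathbb E_t[\Phi(t+1)]\le\Phi(t)-I\,\mathbb 1\{t<T^*\}.$$

Taking expectations and summing over $t=0,\dots,n-1$ gives

$$I\,\mathbb E[\min\{T^*,n\}]\le\Phi(0)-\mathbb E[\Phi(n)]\le\Phi(0)=(J-1)\Big(1+\log\frac{\Lambda}{c\delta}\Big).$$

Letting $n\to\infty$ proves the theorem. $\square$

### A.2 Proof of Theorem 1

We may assume $T^*<\infty$. At time $T^*$ one belief exceeds $1-\delta$, so another is below $\delta/(J-1)$. Their ratio started at $1$ and, by (1), grew by a factor of at most $\Lambda$ per step. Thus $\Lambda^{T^*}\ge(J-1)(1-\delta)/\delta$. $\square$

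### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By Lemma 1, $C(t)=\sum_{j\ne j^*}R_j(t)$ is a nonnegative supermartingale with $C(0)=J-1$. Ville's maximal inequality for such processes gives $\mathbb P\{\sup_tC(t)\ge a\}\le C(0)/a$ for every $a>0$. If $\hat j\ne j^*$, then $\nu_{j^*}(T^*)<\delta$, so $C(T^*)>(1-\delta)/\delta$. Take $a=(1-\delta)/\delta$. $\square$

*Proof of Proposition 2.* Assumption 2 holds, because every pair contains a hypothesis other than $j^*$. The upper limit follows from Theorem 2.

For the lower limit, note that each action changes exactly one of the ratios $R_j$. Therefore $V(t)=-\sum_{j\ne j^*}\log R_j(t)$ is a random walk with i.i.d. steps $\pm\log\Lambda$ of mean $I$. If $\hat j=j^*$, then $R_j(T^*)<\delta/(1-\delta)$ for all $j\ne j^*$, so

$$V(T^*)>b:=(J-1)\log\frac{1-\delta}{\delta}.$$

Fix $0<\kappa<(J-1)/I$ and set $n=\lfloor\kappa\log(1/\delta)\rfloor$. Then

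$$\mathbb P\{T^*\le n\}\le\mathbb P\{\hat j\ne j^*\}+\mathbb P\Big\{\max_{t\le n}V(t)>b\Big\}.$$

As $\delta\to0$, the first term vanishes by Proposition 1. The second vanishes because $\max_{t\le n}V(t)/n\to I$ by the strong law of large numbers, whereas $b/n\to(J-1)/\kappa>I$. Thus $\liminf_{\delta\to0}\mathbb E[T^*]/\log(1/\delta)\ge\kappa$. Let $\kappa$ increase to $(J-1)/I$. $\square$

## B Proofs of the lemmas

*Proof of Lemma 1.* Write $w=w(t)$. If $w$ does not separate $j$ and $j^*$, then $Z_j(t)=1$. Otherwise, put

$$\lambda=\frac{\alpha_w}{1-\alpha_w}=\frac{1+\Delta_w}{1-\Delta_w}\in(1,\Lambda].$$

By (1), $Z_j(t)$ equals $1/\lambda$ if the response is correct and $\lambda$ if it is not. In particular $Z_j(t)\ge1/\Lambda$. A correct response has conditional probability at least $\alpha_w$, so

$$\mathbb E_t[Z_j(t)]\le\frac{\alpha_w}{\lambda}+(1-\alpha_w)\lambda=1,\qquad \mathbb E_t[\log Z_j(t)]\le-\Delta_w\log\lambda\le-I.\qquad\square$$

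*Proof of Lemma 2.* Since $t<T^*$, the largest belief is at most $1-\delta$. The others sum to at least $\delta$, so the two largest beliefs are both at least $\delta/J$. By Assumption 2, some action $w'$ separates the corresponding hypotheses, and so $\nu_{-w'}(t)\ge\delta/J$.

Write $w=w(t)$. The denominator of $G$ in (2) lies between $1-(\Delta^M)^2$ and $1$. Therefore

$$\frac{\nu_{-w}(t)^2}{1-(\Delta^M)^2}\ \ge\ G(\nu_{-w}(t),\Delta_w)\ \ge\ G(\nu_{-w'}(t),\Delta_{w'})\ \ge\ \Big(\frac{\Delta^m\delta}{J}\Big)^2.$$

This says that both sides of $w$ have total belief at least $Jc\delta$. The side that does not contain $j^*$ has fewer than $J$ elements, so one of them has belief at least $c\delta$. $\square$
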